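\documentclass[final,3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\bl}{\mathbf}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Zrep}{\mathrm{Z}_{\mathrm{Rep}}}
\newcommand{\Zone}{\mathrm{Z}_{\mathrm{RobInc}}}
\newcommand{\Zrob}{\mathrm{Z}_{\mathrm{Rob}}}
\newcommand{\Zadv}{\mathrm{Z}_{\mathrm{Adv}}}

\begin{document}
\begin{frontmatter}
\title{Robust optimization with repeated incremental recourse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the robust incremental model of Nasrabadi and Orlin, a decision maker fixes a solution, learns the costs, and then changes the solution by a bounded amount. We ask what cost can be guaranteed when this happens every day and each day starts from the solution of the day before. We answer the question for linear programs, shortest paths and spanning trees when at most one cost rises per day. For linear programs the one-day problem is polynomially solvable, but the repeated problem is undecidable, even for uncapacitated minimum cost flow in an acyclic network. For shortest paths the one-day problem is in NP, but the repeated problem is EXPTIME-complete under each of the three usual ways of measuring change. For spanning trees with one exchange per day, we express the optimal guarantee as a minimum over single trees, give an explicit optimal policy, and prove NP-completeness. With two exchanges per day the problem is polynomially solvable.
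\end{abstract}
\end{frontmatter}

\section{Introduction}
\label{sec:intro}
A plan that has been adjusted once will usually have to be adjusted again. Nasrabadi and Orlin \cite{NO13} introduced the robust incremental problem, in which a solution may be corrected by a limited amount after its costs become known. Their leading example is a commuter who must pick a route every day in the face of occasional roadwork. The model, however, covers a single day. It applies to a sequence of days only if the original route is restored free of charge every night. If each change is measured from the previous day's route, an adversary may drive the commuter, one small step at a time, far from any good route. This paper studies the guarantee that survives such a drift.

\paragraph{Problem description}
Let $\cS\subseteq\mathbb{R}^n$ be the set of feasible solutions and $\cU$ the set of possible cost vectors. Given an incremental function $F$ and a bound $K$, put $\cS_{\bl x}:=\{\bl y\in\cS: F(\bl x,\bl y)\le K\}$. The problem of \cite{NO13}, without a first-stage cost, is
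\[
\Zone(K):=\min_{\bl x\in\cS}\ \max_{\bl c\in\cU}\ \min_{\bl y\in\cS_{\bl x}}\ \bl c^T\bl y .
\]
We call it the \emph{one-day} problem. With no recourse its value is $\Zrob:=\min_{\bl x\in\cS}\max_{\bl c\in\cU}\bl c^T\bl x$. With unlimited recourse its value is $\Zadv:=\max_{\bl c\in\cU}\min_{\bl y\in\cS}\bl c^T\bl y$.

In the \emph{repeated} problem, the decision maker first picks $\bl x_0\in\cS$. On each day $t=1,2,\dots$, the adversary reveals some $\bl c_t\in\cU$, and the decision maker moves to some $\bl x_t\in\cS_{\bl x_{t-1}}$. She wants to keep $\bl c_t^T\bl x_t\le B$ on every day, for $B$ as small as possible. The input is the same as for the one-day problem.

Call a nonempty set $W\subseteq\cS$ \emph{$B$-sustainable} if
\[
\text{for all } \bl x\in W \text{ and } \bl c\in\cU \text{ there is } \bl y\in W\cap\cS_{\bl x} \text{ with } \bl c^T\bl y\le B .
\]
We refer to such a $\bl y$ as a \emph{response}. A $B$-sustainable set gives a policy with guarantee $B$. Conversely, the solutions that can occur under a policy with guarantee $B$ form a $B$-sustainable set. The value of the repeated problem is therefore
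\[
\Zrep=\Zrep(K):=\inf\{B:\ \text{a $B$-sustainable set exists}\}.
\]
The decision version asks whether $\Zrep\le B$.

\paragraph{Literature review}
The one-day problem is a form of recoverable robustness \cite{LLMS09}, and its complexity has received much attention. For shortest paths it is NP-hard already when one new arc is allowed \cite{Busing12,NO13}. It is $\Sigma_3^p$-hard under arc exclusion and symmetric difference if many costs may rise \cite{JKZ24}. Goerigk \emph{et al.} \cite{GLW22} and Gr\"une and Wulf \cite{GW24} prove $\Sigma_3^p$-completeness for many NP-hard nominal problems. Poss \emph{et al.} \cite{PKGH26} show that two-stage robust problems with continuous decisions are coNP-complete. The variants that they prove undecidable need both unbounded sets and decision-dependent uncertainty. Our instances have neither feature.

Several models have more than two stages. Cicerone \emph{et al.} \cite{CDSS12} extend recoverable robustness to a finite sequence of disturbances. Goerigk \emph{et al.} \cite{GLW22} prove PSPACE-hardness for a multi-stage independent set problem whose number of stages is part of the input. Gupta \emph{et al.} \cite{GTW14} maintain a matroid basis under changing costs, paying for each change and comparing with an offline optimum. To our knowledge, a hard daily limit on change combined with a guarantee for all days has not been studied for the problems of \cite{NO13}.

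Sustainable sets are instances of the controlled invariant sets of Bertsekas \cite{Bertsekas72}. Related undecidability results concern reachability with nonconvex controls \cite{FOPSW19} and the existence of polyhedral invariants \cite{Monniaux26}. The closest combinatorial model is eternal domination \cite{KM16}, which is EXPTIME-complete when the initial position is given \cite{Virgile24}. Two features of our model obstruct a direct simulation of a machine. The decision maker chooses where to start. Also, under a symmetric distance, every move that the adversary can demand can be demanded in reverse.

\paragraph{Modeling assumptions and notation}
We keep the two uncertainty sets of \cite{NO13}. Given nominal costs $\bar{\bl c}$, deviations $\hat{\bl c}\ge\bl 0$ and a budget $\Gamma$, they are
\begin{align*}
\cU_1&:=\{\bar{\bl c}+\boldsymbol\delta:\ \bl 0\le\boldsymbol\delta\le\hat{\bl c},\ \textstyle\sum_i\delta_i\le\Gamma\},\\
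\cU_2&:=\{(\bar c_i+\delta_i\hat c_i)_i:\ \boldsymbol\delta\in\{0,1\}^n,\ \textstyle\sum_i\delta_i\le\Gamma\}.
\end{align*}
Under $\cU_2$ we say that the adversary \emph{raises} $i$ if $\delta_i=1$. For linear programs, $F$ is the $L_1$-distance. For a move from a path $P$ to a path $P'$, it is $|P'\setminus P|$ (inclusion), $|P\setminus P'|$ (exclusion) or $|P\oplus P'|$ (symmetric difference). For spanning trees it is $|T'\setminus T|$, the number of exchanges.

The set $\cS$ is always finite or a polytope, so the infimum defining $\Zrep$ is attained. Indeed, unions and closures of $B$-sustainable sets are $B$-sustainable. Hence there is a largest one, and it is compact. These largest sets are nested, and by compactness their intersection over all $B>\Zrep$ is $\Zrep$-sustainable. We also have
\begin{equation}
\label{eq:sandwich}
\Zone(K)\le\Zrep(K)\le\Zrob,\qquad\text{and}\qquad \Zrep(2K)\le\Zone(K)\ \text{ if $F$ is a metric.}
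\end{equation}
The first inequality comes from the first day, and the second from never moving. For the third, take $W$ to be the ball of radius $K$ around an optimal one-day solution.

Both of our main reductions pass through the following two notions.

Let $R_1,\dots,R_m\subseteq Q\times Q$ be relations. A nonempty set $X\subseteq Q$ is \emph{two-sided invariant} if, for each $\rho$, both coordinate projections of $R_\rho\cap(X\times X)$ equal $X$. Thus every member of $X$ has an $R_\rho$-successor and an $R_\rho$-predecessor in $X$.

A \emph{system} has \emph{modes} $1,\dots,q$, a set $Q_j$ for each mode, and a symmetric relation of \emph{compatibility} between $Q_j$ and $Q_k$ for $j\ne k$. It is \emph{consistent} if there are nonempty sets $X_j\subseteq Q_j$ such that, for all $j\ne k$, each member of $X_j$ is compatible with some member of $X_k$. This is arc consistency in the sense of Mackworth \cite{Mackworth77}.

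\paragraph{Our contribution}
We prove the following results.
\begin{enumerate}
\item Under $\cU_2$ with $\Gamma=1$, the repeated minimum cost flow problem is undecidable, even in acyclic networks without capacities. Every finite horizon leads to a linear program, and doubling the recourse makes the optimal guarantee achievable in polynomial time.
\item Under $\cU_2$, the repeated shortest path problem is EXPTIME-complete for all three incremental functions, even if $\Gamma=1$. If only one new arc is allowed per day, repetition makes the problem easier than the one-day problem.
\item For spanning trees under $\cU_2$ with $\Gamma=K=1$, we give an exact formula for $\Zrep$ and an optimal policy, and we show that the problem is NP-complete. For every $\Gamma$, we show that $K=2\Gamma$ is the least recourse that always achieves $\Zadv$.
\end{enumerate}
Table~\ref{tbl:main} compares the two models. One-day entries without a citation follow by listing the scenarios or, for trees, from the proof of Theorem~\ref{thm:threshold}.

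\begin{table}[t]
\caption{\label{tbl:main}One day and every day. Bold entries are proved in this paper.}
\centering
\begin{tabular}{|l|l|c|c|}
\hline
Problem/Unc/Dist & Restriction & $\Zone$ & $\Zrep$\\
\hline
LP/$\cU_1$/$L_1$ & none & P \cite{NO13} & \textbf{P}\\
LP/$\cU_2$/$L_1$ & $\Gamma=1$ & P & \textbf{undecidable}\\
SP/$\cU_2$/Incl & $\Gamma=K=1$, no parallel arcs & NP-complete \cite{NO13} & \textbf{P}\\
SP/$\cU_2$/Incl, Excl, Sym & $\Gamma=1$ & in NP & \textbf{EXPTIME-complete}\\
MST/$\cU_2$/Incl & $\Gamma=K=1$ & P & \textbf{NP-complete}\\
MST/$\cU_2$/Incl & $\Gamma=1$, $K\ge2$ & P & \textbf{P}\\
\hline
\end{tabular}
\end{table}

\section{Repeated Incremental Linear Programming}
\label{sec:LP}
In this section $\cS=\{\bl x\ge\bl 0:\bl A\bl x=\bl b\}$ is bounded. We begin with two positive facts.

Under $\cU_1$, both $\cU_1$ and $\cS_{\bl x}$ are convex and compact. The minimax theorem then gives
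\[
\max_{\bl c\in\cU_1}\min_{\bl y\in\cS_{\bl x}}\bl c^T\bl y=\min_{\bl y\in\cS_{\bl x}}\max_{\bl c\in\cU_1}\bl c^T\bl y\ge\Zrob
\]
for every $\bl x$. By \eqref{eq:sandwich}, $\Zrep=\Zrob$.

Under $\cU_2$ with $\Gamma$ fixed, the one-day problem is a linear program of polynomial size, with a vector $\bl x$ and one vector $\bl y^{\bl c}$ for each $\bl c\in\cU_2$. Any two of these vectors are at distance at most $2K$. Playing $\bl y^{\bl c}$ whenever $\bl c$ occurs costs at most $\Zone(K)\le\Zrep(K)$. We have proved the following.

\begin{theorem}
\label{thm:LPeasy}
Under $\cU_1$, we have $\Zrep=\Zrob$, which is computable in polynomial time. Under $\cU_2$ with $\Gamma$ fixed, one can compute in polynomial time a policy that moves at most $2K$ per day and has guarantee at most $\Zrep(K)$.
\end{theorem}

Without the extra recourse there is no algorithm at all. We use the following theorem on probabilistic automata, due to Condon and Lipton \cite{CL89}; see \cite[Theorem~1]{Rote24} for this form. Given two rational column-stochastic matrices $\bl M_1,\bl M_2$ indexed by a finite set $N$, and distinct $u,f\in N$, it is undecidable whether every product $\bl M$ of these matrices satisfies $(\bl M\bl e_u)_f\le 1/2$. Here $\bl e_u$ is a unit vector. We write $\Delta(V)$ for the set of probability distributions on a finite set $V$.

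\subsection{Transport systems}
The first step deals with the free choice of the start and with reversed moves.

\begin{lemma}
\label{lem:inv}
It is undecidable whether given rational polytopes $R_1,\dots,R_m\subseteq\Delta(V)\times\Delta(V)$ have a two-sided invariant set.
\end{lemma}
\begin{proof}
Let $V:=N\cup\{z,z'\}$ with two new elements, and let $p_N$ be the restriction of $p\in\Delta(V)$ to $N$. We use the five relations
\begin{align*}
R_\rho&:=\{(p,p'):\ p'_N\ge\bl M_\rho\,p_N,\ \ p'_f\le1/2\}&&(\rho=1,2),\\
R^i&:=\{(p,p'):\ p_i+p'_i\ge1\}&&(i=u,z,z').
\end{align*}

Suppose that $(\bl M\bl e_u)_f\le1/2$ for all products $\bl M$. Let $X$ consist of $\bl e_u$, all vectors $\bl M\bl e_u$, and $\bl e_z,\bl e_{z'}$. In $R_\rho$, the vector $\bl e_z$ is a predecessor of every member of $X$ and a successor of $\bl e_z$ and $\bl e_{z'}$. Every other $p\in X$ has the successor $\bl M_\rho p$. In $R^i$, the vector $\bl e_i$ is a successor and a predecessor of everything. So $X$ is two-sided invariant.

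Conversely, let $X$ be two-sided invariant. Its closure is also two-sided invariant, so we may take $X$ compact. Put $\alpha_i:=\min_{p\in X}p_i$, and let $\{i,j,k\}=\{u,z,z'\}$. A point with $p_i=\alpha_i$ has an $R^i$-successor $p'\in X$, and
\[
\alpha_j+\alpha_k\le p'_j+p'_k\le 1-p'_i\le\alpha_i .
\]
Adding the three inequalities shows that $\alpha_u=\alpha_z=\alpha_{z'}=0$. An $R^u$-successor of a point with $p_u=0$ must be $\bl e_u$, so $\bl e_u\in X$. If $p\in X$ is supported on $N$, its only possible $R_\rho$-successor is $\bl M_\rho p$. Hence $\bl M_\rho p\in X$ and $(\bl M_\rho p)_f\le1/2$. Induction on the length of the product finishes the proof.
\end{proof}

A \emph{transport system} is a system with $Q_j=\Delta(V_j)$ for finite sets $V_j$ of \emph{labels}. It is specified by an integer $\omega$ and by positive integer \emph{rewards} $r_{jk}(a,b)=r_{kj}(b,a)$ for $a\in V_j$, $b\in V_k$. Distributions $p\in\Delta(V_j)$ and $p'\in\Delta(V_k)$ are compatible if some $\mu\in\Delta(V_j\times V_k)$ with marginals $p$ and $p'$ satisfies
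\begin{equation}
\label{eq:reward}
\sum_{a,b}r_{jk}(a,b)\,\mu(a,b)\ge\omega .
\end{equation}

\begin{lemma}
\label{lem:transport}
Consistency of transport systems is undecidable.
\end{lemma}
\begin{proof}
Take relations as in Lemma~\ref{lem:inv} and add the diagonal $R_0:=\{(p,p):p\in\Delta(V)\}$. This does not change the two-sided invariant sets. For $\nu\in\Delta(V\times V)$, the condition that the pair of marginals of $\nu$ lies in $R_\rho$ is a finite list of rational linear inequalities. Since $\nu$ sums to one, each can be written as $\sum_a g(a)\nu(a)\ge0$ with $g$ integral. Let $\omega$ exceed all the numbers $|g(a)|+1$.

We create a \emph{left} and a \emph{right} mode with label set $V$, a mode with label set $V\times V$ for each $R_\rho$, and a \emph{test} mode with a single label for each inequality. The rewards are as follows.
\begin{itemize}
\item Between the mode of $R_\rho$ and the left mode, the reward of $(a,a')$ and $b$ is $\omega$ if $a=b$, and $\omega-1$ otherwise. Then $\nu$ and $p$ are compatible exactly when $p$ is the first marginal of $\nu$. The right mode is tied to the second marginal in the same way.
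\item Between the mode of $R_\rho$ and the test of one of its inequalities $g$, the reward of label $a$ is $\omega+g(a)$. Compatibility means that $\nu$ satisfies this inequality.
\item All remaining rewards equal $\omega$, so these pairs of modes impose no condition.
\end{itemize}

Suppose that the system is consistent, and let $X_\rho$ be the set of the mode of $R_\rho$. The marginals of each $\nu\in X_\rho$ form a pair in $R_\rho$. For every $\rho$, the set of the left mode equals the set of first marginals of $X_\rho$, and the set of the right mode equals the set of second marginals. Taking $\rho=0$ shows that the left and right sets coincide. This common set is two-sided invariant.

Conversely, given a two-sided invariant set $X$, assign $X$ to the left and right modes. Let $X_\rho$ consist of the product distributions $p\otimes p'$ with $(p,p')\in R_\rho\cap(X\times X)$, and give each test mode its only distribution. These sets show that the system is consistent.
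\end{proof}

\subsection{The minimum cost flow problem}
We now realize an arbitrary transport system in a network. Raising one arc will force a unit of flow to follow one line of a line arrangement. Two such flows can overlap only where their lines cross.

\begin{theorem}
\label{thm:flow}
Under $\cU_2$ with $\Gamma=1$, it is undecidable whether $\Zrep\le B$ for a minimum cost flow problem. This holds for acyclic networks with no capacities, with nonnegative integer costs, and with all supplies in $\{0,1,-1\}$.
\end{theorem}
\begin{proof}
Take a transport system with $q\ge2$ modes. Let $H$ be an integer larger than $\omega$ and all rewards, and put $B:=4q^3+1$.

\emph{The network.} Associate with mode $j$ the line $\eta=j\xi-j^2$ for $0\le\xi\le2q$. Lines $j$ and $k$ cross at $\xi=j+k$. Thus no three lines meet, and the crossings cut each line into $q$ segments of positive width. The network has the following parts, and all costs not mentioned are zero.
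\begin{itemize}
\item For each segment of line $j$ and each label $a\in V_j$, there is an arc called \emph{lane $a$} of the segment. Its nominal cost is $j^2$ times the width of the segment.
\item At the crossing of lines $j$ and $k$ there is, for each $(a,b)\in V_j\times V_k$, a \emph{shared path} with $r_{jk}(a,b)$ arcs. One path with $H-r_{jk}(a,b)$ arcs leads to its first node from the head of lane $a$ of the incoming segment of line $j$. Another such path leads there from lane $b$ of the incoming segment of line $k$. From its last node, one arc leads to the tail of lane $a$ of the outgoing segment of line $j$, and one to the tail of lane $b$ of the outgoing segment of line $k$. All these paths use new nodes.
\item Mode $j$ has a source $s_j$ with supply one and a sink $t_j$ with demand one. Arcs of nominal cost $B-2qj^2$ join $s_j$ to the lanes of the first segment of line $j$. The lanes of the last segment are joined to $t_j$.
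\item There is a \emph{direct arc} $e_j=(s_j,t_j)$ with $\hat c_{e_j}=B+1$. All other deviations are zero.
\end{itemize}
The network is acyclic. Note that every source--sink path other than a direct arc costs more than $B/2$, because $B-2qj^2>B/2$.

Call an $s_j$--$t_j$ path \emph{regular} if it uses lanes, and only lanes of line $j$. Such a path keeps one label throughout. All regular paths have the same number $L:=2+q+(q-1)(H+1)$ of arcs. We set $K:=2L+2-2\omega>0$. A \emph{$j$-flow} sends one unit along each $e_k$ with $k\ne j$, and one unit, possibly split, along regular $s_j$--$t_j$ paths.

\emph{Step 1: when $e_j$ is raised, the flows of cost at most $B$ are exactly the $j$-flows.} An $s_j$--$t_j$ path other than $e_j$ traces a polygonal curve between the two ends of line $j$. If its pieces have slopes $k_i$ and widths $\tau_i$, then $\sum_i\tau_i=2q$ and $\sum_ik_i\tau_i=2qj$. Its cost is therefore
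\[
B-2qj^2+\sum_ik_i^2\tau_i=B+\sum_i(k_i-j)^2\tau_i .
\]
This is at least $B$, with equality exactly for regular paths. The raised arc $e_j$ costs $B+1$.

Decompose a flow into source--sink paths, and let $\theta$ be the amount sent from $s_j$ to $t_j$. An amount $1-\theta$ goes from $s_j$ to other sinks, and a further $1-\theta$ goes from other sources to $t_j$. Neither uses a direct arc. So if $\theta<1$, the total cost exceeds $\theta B+2(1-\theta)B/2=B$. A flow of cost at most $B$ thus has $\theta=1$, uses only regular $s_j$--$t_j$ paths, and sends everything else along direct arcs. Conversely, a $j$-flow costs exactly $B$, both nominally and when $e_j$ is raised.

\emph{Step 2: distances.} A $j$-flow is determined by the distribution $p\in\Delta(V_j)$ of its unit over the lanes and, for each $k\ne j$, by its distribution $\mu_k$ over the shared paths at the crossing with line $k$. The marginal of $\mu_k$ on $V_j$ is $p$. Every choice of $p$ and the $\mu_k$ with this property arises from a $j$-flow.

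Let $\bl x$ be a $j$-flow with data $(p,\mu)$ and $\bl y$ a $k$-flow with data $(p',\mu')$, where $j\ne k$. Regard $\mu_k$ and $\mu'_j$ as distributions on $V_j\times V_k$. The entries of $\bl x$ sum to $L+q-1$, and so do those of $\bl y$. Both are positive only on $q-2$ direct arcs and on shared paths at the crossing of $j$ and $k$. Since $|x-y|=x+y-2\min\{x,y\}$, we get
\begin{equation}
\label{eq:dist}
\|\bl x-\bl y\|_1\le K\iff\sum_{a,b}r_{jk}(a,b)\min\{\mu_k(a,b),\mu'_j(a,b)\}\ge\omega .
\end{equation}

\emph{Step 3: a $B$-sustainable set exists if and only if the system is consistent.} Let $W$ be $B$-sustainable, and let $X_j$ be the set of lane distributions of the $j$-flows in $W$. It is nonempty by Step~1. Let $\bl x\in W$ be a $j$-flow, and let $\bl y$ be a response when $e_k$ is raised, $k\ne j$. Then $\bl y$ is a $k$-flow and \eqref{eq:dist} holds. The measure $\min\{\mu_k,\mu'_j\}$ has marginals at most $p$ and $p'$. So it can be increased to a distribution with marginals exactly $p$ and $p'$. Rewards are positive, so this distribution satisfies \eqref{eq:reward}. Hence the system is consistent.

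Conversely, let the sets $X_j$ show consistency. Let $W$ contain, for every $j$, all $j$-flows such that $p\in X_j$ and each $\mu_k$ satisfies \eqref{eq:reward} and has its marginal on $V_k$ in $X_k$. The set $W$ is nonempty. Consider a $j$-flow in $W$. If $e_k$ with $k\ne j$ is raised, let $p'\in X_k$ be the marginal of $\mu_k$ on $V_k$, and put $\mu'_j:=\mu_k$. Choose the other $\mu'_l$ using the compatibility of $p'$ with a member of $X_l$. This gives a $k$-flow in $W$, which is a response by \eqref{eq:dist} and Step~1. In every other scenario the current flow is itself a response. The theorem now follows from Lemma~\ref{lem:transport}.
\end{proof}

For a horizon of $h$ days, the problem is a linear program with one flow for each sequence of at most $h$ scenarios. If the guarantee $B$ can be met for every $h$, then by compactness the starting points that work for all $h$ form a $B$-sustainable set. So whenever $\Zrep>B$, the adversary can force a violation within finitely many days. By Theorem~\ref{thm:flow}, no computable function of the input bounds the number of days needed.

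\section{Repeated Incremental Shortest Path Problem}
\label{sec:SP}
Here $\cS$ is the set of simple $s$--$t$ paths of a directed graph.

\subsection{One new arc per day}
The one-day problem under inclusion is NP-hard for $\Gamma=K=1$ \cite{NO13}. (The reduction there uses one pair of parallel arcs, which may be replaced by a single arc with no deviation.) In the long run, this amount of recourse is worthless.

\begin{theorem}
\label{thm:K1}
In a graph without parallel arcs, under inclusion with $K=1$, we have $\Zrep=\Zrob$ for every uncertainty set.
\end{theorem}
\begin{proof}
Let $P$ have the fewest nodes among the paths of a $B$-sustainable set, and let $P'$ be a response to some cost vector. Each inner node of $P'$ meets two arcs of $P'$, and at least one of them belongs to $P$. So $P'$ uses only nodes of $P$, and by minimality it uses all of them. If $P'\ne P$, then $P'$ arises from $P$ by replacing one arc $(u,v)$ with one new arc. Comparing degrees shows that the new arc also goes from $u$ to $v$, which is impossible. Thus $P$ is its own response to every cost vector, and $\Zrob\le B$.
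\end{proof}

For $\cU_1$ and $\cU_2$, the value $\Zrob$ is computable in polynomial time \cite{BS03,NO13}.

\subsection{An arbitrary bound on the recourse}
In a \emph{subcube system}, each $Q_j$ is obtained from $\{0,1\}^n$ by fixing some bits. Two points are compatible if their Hamming distance is at most a given integer $\kappa$, written in unary.

\begin{lemma}
\label{lem:cube}
Consistency of subcube systems is EXPTIME-hard, even if $Q_1=\{0,1\}^n$.
\end{lemma}
\begin{proof}
\emph{Step 1: from machines to two-sided invariance.} Every language in EXPTIME is accepted by an alternating Turing machine in polynomial space \cite{CKS81}. By adding a step counter, we may assume that all computations halt. We may also assume that every non-halting configuration has two successors. Encode configurations as strings in $Q:=\{0,1\}^\ell$. Let $x_0$ be the initial configuration, and let $z$ be a string that encodes none.

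For $\rho=1,2$, let $A_\rho$ relate a universal configuration to its $\rho$-th successor, an existential one to both of its successors, and an accepting one to itself. It contains no other pairs. By induction on the computation tree, the input is accepted if and only if there is a set $Y\ni x_0$ in which every member has an $A_1$-successor and an $A_2$-successor. Put
\[
R_\rho:=A_\rho\cup(\{z\}\times Q)\quad(\rho=1,2),\qquad R_3:=(\{x_0\}\times Q)\cup(Q\times\{x_0\}),
\]
and let $R_0$ be the diagonal. If $Y$ exists, then $Y\cup\{z\}$ is two-sided invariant. If $X$ is two-sided invariant, then $R_3$ forces $x_0\in X$, and $Y:=X\setminus\{z\}$ has the required property.

\emph{Step 2: subcubes with a separate bound for each pair of modes.} Each $R_\rho$ is decided by a circuit of polynomial size. So there is a 3-CNF formula $\phi_\rho$ such that $(x,x')\in R_\rho$ if and only if $\phi_\rho(x,x',w)$ holds for some $w\in\{0,1\}^h$. We take the same $h$ for all $\rho$, with $\ell+h$ even.

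Represent each of the $2\ell+h$ variables by two bits, its value and its complement. Let $\psi_\rho$ be the formula on these $n_0:=2(2\ell+h)$ bits which says that $\phi_\rho$ holds and that each pair of bits is complementary. We may assume that every clause of $\psi_\rho$ has exactly three distinct bits, since a shorter clause can be replaced by two clauses that contain one more bit with opposite signs. We create these modes:
\begin{itemize}
\item a \emph{left} mode, in which all bits of $x'$ and $w$ are fixed to zero;
\item a \emph{right} mode, in which all bits of $x$ and $w$ are fixed to zero;
\item a mode for each $R_\rho$, in which no bit is fixed;
\item a mode for each clause of each $\psi_\rho$, in which its three literals are fixed to be true.
\end{itemize}
For now, points of modes $j$ and $k$ are compatible if their distance is at most $s_{jk}$. This bound is $\ell+h$ between the mode of $R_\rho$ and the left or right mode. It is $2$ between the mode of $R_\rho$ and the modes of its clauses. For all other pairs it is $n_0$, which imposes no condition. All the bounds are even.

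Suppose that this system is consistent, and let $X_\rho$ be the set of the mode of $R_\rho$. A point is within distance $2$ of the subcube of a clause exactly when it satisfies the clause. So all points of $X_\rho$ satisfy $\psi_\rho$. Such a point has exactly $\ell+h$ ones among the bits of $x'$ and $w$. It is therefore compatible with a point of the left mode exactly when the two agree on the bits of $x$. It follows that the set of $x$-parts of $X_\rho$ does not depend on $\rho$. In the same way, the set of $x'$-parts does not depend on $\rho$. Taking $\rho=0$ shows that these two sets coincide, and they form a two-sided invariant set.

Conversely, let $X$ be two-sided invariant. Let $X_\rho$ consist of the solutions of $\psi_\rho$ with $x,x'\in X$. Give the left and the right mode the encodings of the members of $X$, padded with zeros. Give each clause mode of $\psi_\rho$ the points of $X_\rho$ with the three literals reset to true. These sets show consistency.

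\emph{Step 3: a common bound.} For each pair $\{j,k\}$ of modes, add $s_{jk}/2$ bits that are fixed to one in modes $j$ and $k$ and to zero in all others. Then add bits that are one in a single mode and zero in all others, until every mode has the same number $D$ of new ones. On the new bits, modes $j$ and $k$ are at distance $2D-s_{jk}$. So the common bound $\kappa:=2D$ gives an equivalent system.

Finally, add a mode whose subcube is the whole cube, and number it $1$. This does not affect consistency, because the new mode can be given the union of the sets of the other modes.
\end{proof}

In the next proof, a path stores a point of the cube, and a detour fixes a bit by occupying a node. Blocking by nodes is familiar from reductions for disjoint paths \cite{FHW80}. A long subpath that no response can give up also appears in \cite{NO13}.

\begin{theorem}
\label{thm:SP}
Under $\cU_2$, the repeated shortest path problem is EXPTIME-complete for each of inclusion, exclusion and symmetric difference. It is EXPTIME-hard even if $\Gamma=B=1$ and all nominal costs are $0$ or $1$.
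\end{theorem}
\begin{proof}
For membership, list all paths and all scenarios. Repeatedly delete any path that has no response, among the remaining paths, to some scenario. What remains is the largest $B$-sustainable set, if one exists.

For hardness, take a subcube system as in Lemma~\ref{lem:cube}, and put $K_0:=n+2+\kappa(q+1)$. Let $K:=K_0$ for inclusion and exclusion, and $K:=2K_0$ for symmetric difference. The graph has four parts.
\begin{itemize}
\item The \emph{spine} is a path $s=v_0,v_1,\dots,v_q$ with arcs $e_j=(v_{j-1},v_j)$.
\item The \emph{trunk} is a path with $2K_0+1$ arcs from $v_q$ to a node $m_0$.
\item For $i=1,\dots,n$ and $b\in\{0,1\}$, \emph{lane $(i,b)$} is the path $m_{i-1},z_{i,b,q},z_{i,b,q-1},\dots,z_{i,b,1},m_i$. The sink is $t=m_n$.
\item \emph{Bypass $j$} is the path $v_{j-1},w_{j,n},w_{j,n-1},\dots,w_{j,1},v_j$. If $Q_j$ fixes bit $i$ to $b$, then $w_{j,i}:=z_{i,1-b,j}$. Otherwise $w_{j,i}$ is a new node.
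\end{itemize}
The first arc of each bypass has nominal cost $1$, and all other arcs have nominal cost $0$. Each $e_j$ has deviation $2$, and all other deviations are zero. So a response to raising $e_j$ avoids $e_j$ and uses at most one first arc of a bypass.

Let $P(j,x)$ follow the spine with $e_j$ replaced by bypass $j$, then the trunk, and then lanes $(1,x_1),\dots,(n,x_n)$. It is a simple path exactly when $x\in Q_j$. For $j\ne k$ and points $x,y$ at Hamming distance $d$,
\[
|P(k,y)\setminus P(j,x)|=|P(j,x)\setminus P(k,y)|=n+2+d(q+1).
\]
In all three models, the move from $P(j,x)$ to $P(k,y)$ is thus allowed exactly when $d\le\kappa$. If sets $X_j$ show consistency, it follows that the paths $P(j,x)$ with $x\in X_j$ form a $1$-sustainable set.

For the converse, we first prove the following claim. \emph{A path of nominal cost at most $1$ that avoids $e_j$ and contains the trunk equals $P(j,x)$ for some $x\in Q_j$.}

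The path first leaves the spine at some $v_{k-1}$, by the first arc of bypass $k$, and it uses no other such arc. Consider its part after the trunk. This part cannot meet the spine, for it could then only continue to $v_q$, which has been visited. Let \emph{layer $i$} consist of the inner nodes of the two lanes of bit $i$ and the nodes $w_{l,i}$, $l=1,\dots,q$. Arrange the nodes in the order $m_0$, layer $1$, $m_1,\dots$, layer $n$, $m_n$. No arc among these nodes jumps forward over any $m_i$. So the part after the trunk visits $m_0,\dots,m_n$ in order. After $m_{i-1}$ it cannot enter an earlier layer, since it would have to visit $m_{i-1}$ again. It therefore follows one whole lane $(i,x_i)$ for each $i$.

The part before the trunk consequently avoids all the nodes $m_i$. Give the nodes $z_{i,b,l}$ and $w_{l,i}$ the \emph{index} $l$. Between such nodes, bypass arcs preserve the index and lane arcs decrease it. The path starts with index $k$, so it returns to the spine at some $v_l$ with $l\le k$. The nodes $v_0,\dots,v_{k-1}$ have been visited, so $l=k$ and no lane arc was used. The path thus follows bypass $k$ and then the spine. As it avoids $e_j$, we have $k=j$. As it is simple, $x\in Q_j$. This proves the claim.

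Now let $W$ be $1$-sustainable, and let $W'$ be the set of its paths that contain the trunk. Every path contains all of the trunk or none of it, and the trunk has more than $K$ arcs. Bypass $1$ meets no lane, because $Q_1$ fixes no bit. So every response to raising $e_1$ follows bypass $1$, the spine and the trunk. In particular, $W'$ is nonempty. Under inclusion or symmetric difference, every path of $W$ can move to such a response, and hence $W'=W$. Under exclusion, no response to a path of $W'$ can drop the trunk. In all cases $W'$ is $1$-sustainable.

By the claim, every response in $W'$ to raising $e_j$ has the form $P(j,x)$. The sets $X_j:=\{x:P(j,x)\in W'\}$ are therefore nonempty and show that the system is consistent.
\end{proof}

\section{Repeated Incremental Minimum Spanning Tree Problem}
\label{sec:MST}
Let $G=(N,A)$ be a connected undirected graph, and let the uncertainty set be $\cU_2$. We write $\bar c(T)$ for the nominal cost of a tree $T$ and call it the \emph{weight} of $T$. Deviations are nonnegative, so a tree of weight above $B$ is never a response. We may thus assume that all trees in a $B$-sustainable set have weight at most $B$.

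We first take $\Gamma=K=1$. A \emph{replacement} for an edge $e$ of a spanning tree $T$ is an edge $f\notin T$ such that $T-e+f$ is a spanning tree. Call $e\in T$ \emph{rigid} in $T$ if it has no replacement $f$ with $\bar c_f\le\bar c_e$. Let $h(T)$ be the largest deviation of a rigid edge of $T$, or zero if there is none. Let $c^-(T)$ be the least weight of a tree obtained from $T$ by at most one exchange.

Although the repeated problem ranges over sets of trees, a single tree determines its value.

\begin{theorem}
\label{thm:formula}
If $\Gamma=K=1$, then
\begin{equation}
\label{eq:formula}
\Zrep=\min_T\ \max\{\bar c(T),\ c^-(T)+h(T)\},
\end{equation}
where $T$ ranges over all spanning trees. Given a minimizing tree, an optimal policy can be carried out in polynomial time per day.
\end{theorem}
\begin{proof}
Let $W$ be $B$-sustainable, and let $T$ be a heaviest tree in $W$. Then $c^-(T)\le\bar c(T)\le B$. Let $e$ be rigid in $T$, and let $T'\in W$ be a response to raising $e$. If $e\notin T'$, then $T'$ would be heavier than $T$. So $e\in T'$, and $B\ge\bar c(T')+\hat c_e\ge c^-(T)+\hat c_e$. This proves that the right-hand side of \eqref{eq:formula} is a lower bound.

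For the upper bound, fix any spanning tree $T$. List the edges outside $T$ as $f_1,\dots,f_k$ in nondecreasing order of nominal cost. Assign each non-rigid edge of $T$ to its first replacement in this list. Let $D_i$ consist of $f_i$ and the edges assigned to it. The sets $D_i$ partition all edges of $G$ other than the rigid edges of $T$, and $\bar c_e\ge\bar c_{f_i}$ for all $e\in D_i$. Put
\[
W:=\bigl\{A\setminus\{g_1,\dots,g_k\}:\ g_i\in D_i\text{ for } i=1,\dots,k\bigr\}.
\]

Every member of $W$ is a spanning tree. To see this, start from $T$ and, for $i=k,k-1,\dots,1$, exchange $g_i$ for $f_i$ unless $g_i=f_i$. The cycle of $T+f_i$ contains $g_i$. It contains no $g_j$ with $j>i$, because such a $g_j$ either equals $f_j$ or has $f_j$ as its first replacement. So the cycle is still intact at step $i$, and the exchange is valid. The resulting tree has weight
\begin{equation}
\label{eq:weight}
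\bar c(T)-\sum_{i=1}^k(\bar c_{g_i}-\bar c_{f_i})\le\bar c(T),
\end{equation}
and every term of the sum is nonnegative. Changing a single $g_i$ is one exchange.

The policy is as follows. If nothing is raised, stay. If an edge $e\in D_i$ is raised, set $g_i:=e$. In both cases the cost is at most $\bar c(T)$. Suppose that a rigid edge of $T$ is raised. If $c^-(T)=\bar c(T)$, stay. Otherwise let $T-g+f$ have weight $c^-(T)$. Then $g$ is not rigid, so $g\in D_i$ for some $i$ with $\bar c_{f_i}\le\bar c_f$. Set $g_i:=g$. By \eqref{eq:weight}, the new tree has weight at most $\bar c(T)-(\bar c_g-\bar c_f)=c^-(T)$. In either case the cost of the day is at most $c^-(T)+h(T)$.
\end{proof}

The proof uses only fundamental cycles, so it applies to the bases of any matroid.

The minimization in \eqref{eq:formula} is hard. We reduce from \emph{tree augmentation}. In this problem we are given a connected bridgeless graph, a spanning tree $T_0$, and positive integer weights on the other edges. We seek a set $\Lambda$ of these edges, of least weight, such that $T_0\cup\Lambda$ is bridgeless. It is NP-hard \cite{FJ81}.

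\begin{theorem}
\label{thm:MSThard}
For $\Gamma=K=1$, the decision version of the repeated minimum spanning tree problem is NP-complete.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:formula}, a single tree is a certificate. Given an instance of tree augmentation, let $M$ exceed the total weight. Give the edges of $T_0$ nominal cost $0$ and deviation $M$. Give every other edge its weight as nominal cost, and deviation $0$.

If $T_0\cup\Lambda$ is bridgeless, then any edge of any of its spanning trees can be exchanged within $T_0\cup\Lambda$. These trees form a $\bar c(\Lambda)$-sustainable set. Hence $\Zrep\le\bar c(\Lambda)<M$.

Conversely, let $T$ attain \eqref{eq:formula}, and put $\Lambda:=T\setminus T_0$. Since $h(T)<M$, no edge of $T\cap T_0$ is rigid. Each such edge therefore has a replacement of nominal cost zero, which lies in $T_0$, and so it is not a bridge of $T_0\cup\Lambda$. Any other edge of $T_0\cup\Lambda$ is avoided by $T$ or by $T_0$, and so it is not a bridge either. Thus $\Lambda$ is a feasible augmentation of weight $\bar c(T)\le\Zrep$. The two optimal values are equal.
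\end{proof}

We close with the amount of recourse that removes the drift. For a single day, $K=\Gamma$ exchanges from a nominal optimum are enough; see \cite{HMMP23} for a similar statement about edge failures. Repetition doubles this number.

\begin{theorem}
\label{thm:threshold}
If $K\ge2\Gamma$, then $\Zrep=\Zadv$, and this value is computable in polynomial time for fixed $\Gamma$. For every $\Gamma\ge1$ and $K<2\Gamma$, the ratio $\Zrep/\Zadv$ is unbounded.
\end{theorem}
\begin{proof}
After one edge is raised, a minimum spanning tree can be restored by at most one exchange. Starting from a nominal minimum spanning tree, $\Gamma$ exchanges therefore reach an optimal tree for any $\bl c\in\cU_2$. Hence $\Zone(K)=\Zadv$ for all $K\ge\Gamma$, and the first claim follows from \eqref{eq:sandwich}. For fixed $\Gamma$, we compute $\Zadv$ by listing the scenarios.

Now let $K<2\Gamma$, and take a path of $n\ge\Gamma$ double edges. Each pair has a \emph{cheap} edge with nominal cost $0$ and deviation $n$, and another edge with nominal cost $1$ and deviation $0$. Then $\Zadv=\Gamma$. Suppose that an $(n-\Gamma)$-sustainable set exists, and let $T$ be its heaviest tree. The tree $T$ contains at least $\Gamma$ cheap edges. Let the adversary raise $\Gamma$ of them. A response must remove all of these, which adds $\Gamma$ to the weight. The remaining exchanges save at most $K-\Gamma<\Gamma$. So the response is heavier than $T$, a contradiction. Hence $\Zrep>n-\Gamma$.
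\end{proof}

For $\Gamma=1$, the value $K=1$ is thus the only hard case, since $K=0$ is the ordinary robust problem.

\section{Conclusions}
We have studied the robust incremental problem when each day's solution is the starting point for the next day. Repetition changes the order of difficulty among the problems of \cite{NO13}. With one raised cost per day, linear programming becomes the hardest of the three and is undecidable. Shortest paths become EXPTIME-complete. Spanning trees remain in NP, because the heaviest tree of a sustainable set already determines an optimal policy.

Several cases remain open. We do not know the complexity for paths and trees under $\cU_1$, apart from Theorem~\ref{thm:K1}. Under $\cU_2$, it is open for paths when $K\ge2$ is fixed or the graph is acyclic. For trees with $\Gamma\ge2$ and $0<K<2\Gamma$, we do not know whether the problem is in NP. A proof of membership would have to use the structure of $\cU_2$. If the scenarios are given as an arbitrary list, Lemma~\ref{lem:cube} yields EXPTIME-hardness already on a path of double edges: take one pair of edges per bit, let scenario $j$ charge $1$ for each edge that contradicts $Q_j$, and set $K=\kappa$ and $B=0$.

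\end{document}
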